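\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp distortion threshold for nonlinear least squares]
{A sharp distortion threshold for solving nonlinear least squares problems globally via orthogonal spherical smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear least squares problems in $n$ unknowns whose residual map reproduces the distances of some unknown nonsingular linear map up to a factor $1+\eta$. Such problems can have spurious local minimizers for every $\eta>0$. It is shown that, as $n\to\infty$, their global complexity has a sharp threshold at $\sqrt\eta\,\ln n=\pi s_0/\sqrt2=2.665\ldots$, where $s_0\tanh s_0=1$. Below the threshold by a fixed factor, a derivative-free Levenberg-Marquardt algorithm based on orthogonal spherical smoothing converges linearly, with high probability and from any starting point, to within a constant factor of the least residual norm. It needs a Lipschitz constant of the residual and $O(n)$ evaluations per iteration. Above the threshold by a fixed factor, every randomized algorithm needs $\exp(n^{\Omega(1)})$ evaluations on some smooth zero-residual problem with $n+1$ residuals, even if it receives all derivatives. On such problems, deterministic algorithms with all derivatives need $\exp(\Omega(\eta^2n))$ evaluations.
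\end{abstract}

\maketitle

\section{Introduction}

Fitting a model to data usually leads to a problem of the form
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\frac12\|r(x)\|^2,\qquad r:\R^n\to\R^m,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We suppose that only values of $r$ can be computed, and we ask for a global solution.

Brown and Dennis \cite{BD} replaced the Jacobian in the Levenberg-Marquardt (LM) method by coordinate differences, and Cartis and Roberts \cite{CR} built a Gauss-Newton method on interpolation models. Recently, Chen and Fan \cite{CF} used differences along random orthonormal directions. These give an unbiased estimate of the Jacobian of an average of $r$ over a ball (cf. \cite{FKM,FW}). Under Lipschitz and boundedness assumptions, they obtained $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations with high probability. In that analysis smoothing is a source of error. It leaves open whether a smoothed Jacobian can achieve something that the exact Jacobian cannot, and how much.

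We answer this question for the following class of problems.

\begin{assumption}\label{ass}
There are $\eta\in(0,1]$ and a nonsingular $A\in\R^{n\times n}$ such that
\begin{equation}\label{dist}
\|A(x-y)\|\le\|r(x)-r(y)\|\le(1+\eta)\|A(x-y)\|,\qquad\forall x,y\in\R^n.
\end{equation}
\end{assumption}

The matrix $A$ may be unknown and ill conditioned, so the distortion $\eta$ measures only nonlinearity. For example, \eqref{dist} holds if the Jacobian satisfies $\|(J(x)-J_0)u\|\le\frac\eta3\|J_0u\|$ for all $x,u$ and some $J_0$ of full column rank. Conditions of this type, such as the tangential cone condition, are standard for the LM method \cite{Hanke}. Assumption \ref{ass} is much weaker. It allows the Jacobian to turn through any angle, and $f$ may have spurious local minimizers however small $\eta$ is (Remark \ref{rem}). The left inequality in \eqref{dist} is known as Lipschitz stability. de Hoop et al. \cite{HQS} derived local convergence from it, and Alberti and Santacesaria \cite{AS} obtained global convergence by first searching a grid. In general such a grid has size exponential in $n$.

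Let $s_0=1.1996\ldots$ be the positive root of $s\tanh s=1$, and put
\[
\omega=\pi s_0/\sqrt2=2.665\ldots.
\]
Fix $\zeta\in(0,1)$ and write $r_0=r(x_0)$. We prove the following, with constants depending only on $\zeta$.

\begin{enumerate}
\item[(i)] Suppose that $\sqrt\eta\,\ln n\le(1-\zeta)\omega$, that $n$ is large, and that a bound $G\ge\|A\|$ is known. An LM algorithm with orthogonal spherical smoothing reaches $\|r(x)\|\le\max\{\epsilon,C\min\|r\|\}$ in
\[
K=O\big(1+\ln(G\|A^{-1}\|)+\ln(\|r_0\|/\epsilon)\big)
\]
iterations of $O(n)$ evaluations each, with probability at least $1-Ke^{-n}$ (Theorem \ref{main}). This holds for every $m$ and $x_0$, without further smoothness.
\item[(ii)] For zero-residual problems with $A=I$, $m=n+1$ and $\sqrt\eta\,\ln n=a$, where $a>\omega$ is fixed, the optimal randomized cost of halving the residual is $\exp(n^{1-\omega/a+o(1)})$ evaluations (Corollary \ref{sharp}).
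\item[(iii)] For zero-residual problems with $A=I$, $m=n+1$ and $\eta\le1/32$, the optimal deterministic cost of this task lies between $e^{\eta^2n/1600}-2$ and $Cn^2e^{C\eta^2n}$ (Theorems \ref{detup} and \ref{detlow}).
\end{enumerate}

The upper bounds use only values of $r$, while the lower bounds allow derivatives of all orders. Thus the smoothed LM algorithm works asymptotically as far as any polynomial method can. For $\eta=1/\ln^2n$ it halves the residual of the problems in (iii) with $O(n)$ evaluations. Every deterministic method, including every deterministic LM method with exact Jacobians, needs $\exp(\Omega(n/\ln^4n))$.

The proofs rest on the principle, due to John \cite{John}, that a near isometry can rotate only slowly as the scale changes. Matou\v{s}kov\'a \cite{Mat} and Kalton \cite{Kalton} studied the resulting logarithmic dependence on the dimension. Gutlyanski\u{\i} and Martio \cite{GM} proved sharp rotation estimates for planar maps. Logarithmic spirals are the usual extremal examples, and they lead to an inverse squared logarithm in an extension problem of Mahabadi et al. \cite{MMMR}. We need the sharp rotation rate for curves in arbitrary codimension, which is where $s_0$ arises. Hiding a solution in a narrow cone is a standard device in oracle complexity (cf. \cite{RL,KS}). Exponential lower bounds for deterministic methods are known for Goldstein stationarity of nonsmooth functions \cite{DY,Kor}. Derezi\'nski et al. \cite{DEM} showed that $\Omega(n)$ evaluations are needed already for orthogonal linear systems, so the factor $n$ in (i) is necessary. To our knowledge, the threshold and the global guarantee for smoothing are new.

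The threshold is asymptotic in $n$, evaluations are exact, and our constants are large. We make no claim about practical efficiency. The lower bounds use $m=n+1$, and we do not settle the case $m=n$ above the threshold.

Section \ref{sec2} shows that smoothed Jacobians predict long steps. Section \ref{sec3} presents the algorithm. Upper and lower complexity bounds are proved in Sections \ref{sec4} and \ref{sec5}.

\section{Approximating chords via orthogonal spherical smoothing}\label{sec2}

We first bound the angle between the images of two parallel segments. We then apply the bound to the smoothed Jacobian and estimate the sampling error. For $\eta\le1/250$, define
\begin{equation}\label{rate}
\nu=\sqrt{2\eta+\eta^2}\le\frac1{10},\qquad
\alpha_\eta=\frac{\nu}{s_0(1-5\nu)}=\big(1+O(\sqrt\eta)\big)\frac{\pi\sqrt\eta}{\omega}.
\end{equation}
The definition of $s_0$ gives
\begin{equation}\label{s0}
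\max_{s\ge0}\frac{s^2}{\cosh^2s}=\frac{s_0^2}{\cosh^2s_0}=s_0^2-1.
\end{equation}
We use repeatedly that $\angle(a,b)\le\frac\pi2\|a-b\|$ when $\|a\|\ge1>\|a-b\|$.

\begin{lemma}\label{turn}
Suppose that $\eta\le1/250$ and that $\Gamma:\R\to\R^m$ satisfies
$|t-t'|\le\|\Gamma(t)-\Gamma(t')\|\le(1+\eta)|t-t'|$ for all $t,t'$. Let $\Delta(s)=(\Gamma(s)-\Gamma(-s))/(2s)$. Then
\[
\angle(\Delta(s),\Delta(s'))\le\alpha_\eta|\ln(s/s')|+16\nu,\qquad\forall s,s'>0.
\]
\end{lemma}

\begin{proof}
The derivative $T=\Gamma'$ exists almost everywhere and $\|T\|\le1+\eta$. Its mean $T_I$ over any interval $I$ has norm at least one. Hence
\begin{equation}\label{var}
\frac1{|I|}\int_I\|T-T_I\|^2\le(1+\eta)^2-1=\nu^2.
\end{equation}
Let $\xi$ be uniform on $[-a,1]$ with $a=e^{-2s_0}$. Put $Y=\ln|\xi|$ and $\phi=Y-\E Y$. Conditioning on the sign of $\xi$ and using \eqref{s0}, we find
\[
\E\phi^2=1+\frac{a\ln^2a}{(1+a)^2}=1+\frac{s_0^2}{\cosh^2s_0}=s_0^2.
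\]
Define $k(y)=s_0^{-2}\E[\phi\mathbf 1_{Y>y}]$, the zero-bias density of Stein's method. It is nonnegative, has integral $s_0^{-2}\E\phi^2=1$, and vanishes for $y\ge0$. If $p_Y$ is the density of $Y$, then $k$ is absolutely continuous with $k'(y)=-s_0^{-2}(y-\E Y)p_Y(y)$. Since $p_Y(y)\le2e^y$ and $-\phi\le|Y|$,
\begin{equation}\label{kb}
k(y)=s_0^{-2}\E[-\phi\mathbf 1_{Y\le y}]\le2(1+|y|)e^y,\qquad y\le0.
\end{equation}

Set $g(u)=\frac12(T(e^u)+T(-e^u))$ and $M(u)=\int g(u+y)k(y)\,dy$. Then
\[
M'(u)=s_0^{-2}\E[g(u+Y)\phi]
=\frac{\E[T(e^u\xi)\phi]+\E[T(-e^u\xi)\phi]}{2s_0^2}.
\]
Each of $\pm e^u\xi$ is uniform on an interval, and $\E\phi=0$. By \eqref{var} and the Cauchy-Schwarz inequality, $\|M'(u)\|\le\nu/s_0$. Moreover,
\[
M(u)-\Delta(e^u)=\int_0^1\big(g(u+\ln t)-\Delta(e^u)\big)\frac{k(\ln t)}t\,dt.
\]
The first factor has $L^2(0,1)$ norm at most $\nu$, by \eqref{var} on $[-e^u,e^u]$. The second has norm at most $2\sqrt5<5$, by \eqref{kb}. Thus $\|M(u)-\Delta(e^u)\|\le5\nu$. It follows that $\angle(M(u),\Delta(e^u))\le8\nu$ and $\|M(u)\|\ge1-5\nu$. The unit vector $M/\|M\|$ therefore has speed at most $\alpha_\eta$, which gives the result.
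\end{proof}

\begin{theorem}\label{rot}
Suppose that Assumption \ref{ass} holds with $\eta\le1/250$, and measure lengths in the norm $\|A\cdot\|$. Let $[a,b]$ and $[a',b']$ be parallel, equally oriented segments of lengths $\ell,\ell'>0$ in a set of diameter at most $D$. Then
\[
\angle\big(r(b)-r(a),\,r(b')-r(a')\big)\le\alpha_\eta\ln\frac{D^2}{\ell\ell'}+40\nu.
\]
\end{theorem}

\begin{proof}
After a linear change of variables, $A=I$. Enlarge both segments about their midpoints to length $2D$. By Lemma \ref{turn}, the two image chords turn by a total angle of at most $\alpha_\eta\ln(4D^2/(\ell\ell'))+32\nu$.

Any four points satisfy
\begin{align*}
\|(b-a)-(b'-a')\|^2={}&\|b-a\|^2+\|b'-a'\|^2+\|a-a'\|^2+\|b-b'\|^2\\
&-\|b-a'\|^2-\|a-b'\|^2.
\end{align*}
For the endpoints of the enlarged segments, the left side is zero and the four positive terms have sum at most $10D^2$. For their images, \eqref{dist} therefore bounds the right side by $10\nu^2D^2$. Both image chords have length at least $2D$, so their angle is at most $\frac\pi4\sqrt{10}\,\nu<3\nu$. Adding the angles and using $\alpha_\eta\ln4<3\nu$ completes the proof.
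\end{proof}

Let $h:\R^n\to\R^m$ be Lipschitz continuous. Let $v$ and $u$ be uniform on the unit ball and the unit sphere. By the divergence theorem, the smoothed Jacobian of $h$ at the origin is
\begin{equation}\label{Js}
J_s=\E[h'(v)]=n\,\E[h(u)u^T].
\end{equation}
Along any fixed direction, the ball has typical width $1/\sqrt n$. So $J_s$ is separated from chords of unit length by a factor $\sqrt n$ in scale. The next lemma shows that, below the threshold, this is too little for a turn through a right angle.

\begin{lemma}\label{key}
For $\zeta,\beta\in(0,1)$ there is $n_0(\zeta,\beta)$ with the following property. Suppose that $n\ge n_0$, $\sqrt\eta\,\ln n\le(1-\zeta)\omega$, and that $h$ satisfies \eqref{dist} with a matrix $B$ of norm at most one in place of $A$. Let $\|w\|=1$, $\|Bw\|\ge\beta$ and $t\in[\beta,1/\beta]$. If $y$ is the unit vector along $h(tw)-h(0)$, then
\[
y^TJ_sw\ge\frac\zeta2\|Bw\|.
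\]
\end{lemma}

\begin{proof}
Put $z=v-(w^Tv)w$ and $\ell=\sqrt{1-\|z\|^2}$. Given $z$, the variable $w^Tv$ is uniform on $[-\ell,\ell]$. Hence
\[
J_sw=\E[c],\qquad c=\frac{h(z+\ell w)-h(z-\ell w)}{2\ell},\qquad \|Bw\|\le\|c\|\le2\|Bw\|.
\]
We have $\ell\ge|w^Tv|$, and the density of $w^Tv$ is at most $\sqrt n$. Thus $\ell\ge\zeta/(32\sqrt n)$ with probability at least $1-\zeta/16$. On this event, apply Theorem \ref{rot} with $D=2/\beta$ to $[z-\ell w,z+\ell w]$ and $[0,tw]$. Their lengths in the norm $\|B\cdot\|$ are at least $2\beta\ell$ and $\beta^2$. By \eqref{rate},
\[
\angle(c,y)\le\frac{\alpha_\eta}2\ln n+O(\sqrt\eta)\le\frac\pi2(1-\zeta)+O\Big(\frac1{\ln n}\Big),
\]
with constants depending only on $\zeta$ and $\beta$. Since $\sin(\pi\zeta/2)\ge\zeta$, the cosine of this angle is at least $3\zeta/4$ for large $n$. Therefore
\[
y^TJ_sw\ge\Big(\frac{3\zeta}4\Big(1-\frac\zeta{16}\Big)-\frac{2\zeta}{16}\Big)\|Bw\|\ge\frac\zeta2\|Bw\|.\qedhere
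\]
\end{proof}

We estimate $J_s$ by central differences along orthonormal frames. For $U=[u_1,\ldots,u_n]$, let $O(U)$ be the matrix with columns $\frac12(h(u_j)-h(-u_j))$. Take independent uniformly distributed $U_1,\ldots,U_q\in SO(n)$, and set
\begin{equation}\label{est}
\tilde J=\frac1q\sum_{i=1}^qO(U_i)U_i^T.
\end{equation}
This costs $2qn$ evaluations, and $\E\tilde J=J_s$ by \eqref{Js}. The sampling error has a bound independent of $m$ and $n$.

\begin{lemma}\label{conc}
Suppose that $h$ is $1$-Lipschitz, $n\ge3$ and $q\le n$. Then, with $C_0=1332$,
\[
\P\big(\|\tilde J-J_s\|>C_0/\sqrt q\big)\le e^{-n}.
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 5.17]{Meckes}, a real function $F$ on a product of copies of $SO(n)$ that is $L$-Lipschitz for the Euclidean norm of the entries satisfies
\[
\P(F\ge\E F+t)\le\exp\big(-(n-2)t^2/(24L^2)\big).
\]
In particular, $F\le\E F+17L$ except with probability $e^{-4n}$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^n\le e^{2n}$ points. Every matrix $M$ with $n$ columns satisfies $\|M\|\le2\max_{a\in\mathcal N}\|Ma\|$.

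For a unit vector $a$, the function $\|O(U)a\|$ is $1$-Lipschitz. Changing the signs of two columns of $U$ preserves its law and changes the signs of the same columns of $O(U)$. Since $n\ge3$, distinct columns of $O(U)$ have expected inner product zero. Each column has norm at most one, so $\E\|O(U)a\|^2\le1$. Consequently the set $\mathcal G=\{U:\|O(U)\|\le36\}$ has probability at least $1-e^{-2n}$.

On $\mathcal G$, the map $F_a(U)=O(U)U^Ta$ is $37$-Lipschitz and bounded by $36$. Kirszbraun's theorem and projection onto a ball give an extension $\hat F_a$ to $SO(n)$ with the same two bounds. The function
\[
\Big\|\frac1q\sum_{i=1}^q\hat F_a(U_i)-\E\hat F_a\Big\|
\]
is $37/\sqrt q$-Lipschitz and has mean at most $36/\sqrt q$. Hence it is at most $665/\sqrt q$ for all $a\in\mathcal N$, except with probability $e^{-2n}$. Since $\|F_a\|\le\sqrt n$ everywhere,
\[
\|\E\hat F_a-J_sa\|\le(36+\sqrt n)e^{-2n}\le1/\sqrt q.
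\]
All $U_i$ belong to $\mathcal G$ except with probability $qe^{-2n}$. The result follows from $(q+1)e^{-2n}\le e^{-n}$.
\end{proof}

\section{Derivative-free LM algorithm and accurate Jacobian models}\label{sec3}

In this section we state the algorithm and describe the effect of one iteration with an accurate model. The smoothing radius equals the residual norm, so it remains large at a spurious local minimizer. The first iterations learn a scaling matrix $S$ for which $AS$ is well conditioned. Given $\zeta\in(0,1)$, we take
\begin{equation}\label{par}
\delta=\frac\zeta2,\qquad\tau=\frac{\delta^2}{36},\qquad\beta=\frac{\delta\tau}{24},\qquad\lambda=\frac8\beta,\qquad q=\lceil C_0^2/\beta^2\rceil.
\end{equation}
Any Lipschitz constant of $r$ can serve as the input $G$.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{LM algorithm with smoothing at the scale of the residual}\label{alg}
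\begin{algorithmic}[1]
\REQUIRE $x_0$, $\epsilon>0$, $G\ge\|A\|$, the parameters \eqref{par}, $S_0=I/(2G)$, $k:=0$.
\STATE Set $\gamma_k=\|r(x_k)\|$. If $\gamma_k\le\epsilon$, stop.
\STATE Compute $J_k$ by \eqref{est}, with new frames, for $h_k(u)=r(x_k+\gamma_kS_ku)/\gamma_k$.
\STATE (Scaling iteration) If no LM iteration has occurred and $\sigma_{\min}(J_k)<\tau$, set
\[
x_{k+1}=x_k,\qquad S_{k+1}=\tfrac\delta3S_k(J_k^TJ_k+\beta^2I)^{-1/2}.
\]
\STATE (LM iteration) Otherwise solve
\[
(J_k^TJ_k+\lambda I)d_k=-J_k^Tr(x_k),
\]
and set $x_{k+1}=x_k+S_kd_k$ and $S_{k+1}=S_k$.
\STATE Increase $k$ by one and return to step 1.
\end{algorithmic}
\end{algorithm}

Write $B_k=AS_k$, and let $J_{s,k}$ be the matrix \eqref{Js} for $h_k$. The map $h_k$ satisfies \eqref{dist} with the matrix $B_k$. It is $1$-Lipschitz if $\|B_k\|\le1/2$, which holds for $k=0$.

\begin{definition}
Iteration $k$ is called accurate if $\|J_k-J_{s,k}\|\le\beta$.
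\end{definition}

In the next two lemmas, Assumption \ref{ass} holds, $\sqrt\eta\,\ln n\le(1-\zeta)\omega$ and $n\ge n_0(\zeta,\beta)$.

\begin{lemma}\label{scale}
Suppose that $\|B_k\|\le1/2$ and that iteration $k$ is accurate. If $\sigma_{\min}(J_k)\ge\tau$, then $\sigma_{\min}(B_k)\ge\tau/4$. If it is a scaling iteration, then
\[
\|B_{k+1}\|\le\tfrac12,\qquad\sigma_{\min}(B_{k+1})\ge2\sigma_{\min}(B_k).
\]
\end{lemma}

\begin{proof}
Every unit vector $w$ satisfies
\begin{equation}\label{two}
\delta\|B_kw\|-\beta\le\|J_kw\|\le2\|B_kw\|+\beta.
\end{equation}
The upper bound follows from \eqref{dist} and \eqref{Js}. The lower bound is trivial if $\|B_kw\|<\beta$, and otherwise follows from Lemma \ref{key} with $t=1$. Since $\beta\le\tau/2$, the upper bound proves the first assertion.

Let $H=(J_k^TJ_k+\beta^2I)^{1/2}$. By \eqref{two},
\[
\frac\delta{\sqrt2}\|B_kw\|\le\|Hw\|\le2\|B_kw\|+2\beta.
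\]
In a scaling iteration $B_{k+1}=\frac\delta3B_kH^{-1}$. With $\sigma=\sigma_{\min}(B_k)$, we obtain
\[
\|B_{k+1}\|\le\frac{\sqrt2}3,\qquad\sigma_{\min}(B_{k+1})\ge\frac\delta3\cdot\frac{\sigma}{2\sigma+2\beta}.
\]
As $\sigma_{\min}(J_k)<\tau$, \eqref{two} gives $\sigma\le2\tau/\delta$. Hence $2\sigma+2\beta\le6\tau/\delta=\delta/6$, which proves the second assertion.
\end{proof}

By \eqref{dist}, $f$ is continuous and coercive. Let $x^*$ be a global minimizer, and put $z_k=S_k^{-1}(x^*-x_k)$.

\begin{lemma}\label{descent}
Suppose that the singular values of $B_k$ lie in $[\tau/4,1/2]$, that $\gamma_k>0$, and that $\|r(x^*)\|\le\beta\gamma_k$. Then $\gamma_k/2\le\|z_k\|\le\gamma_k/\beta$. If iteration $k$ is an accurate LM iteration, then
\[
\|z_{k+1}\|^2\le(1-3\beta^3/8)\|z_k\|^2.
\]
\end{lemma}

\begin{proof}
Let $w=z_k/\|z_k\|$, $t=\|z_k\|/\gamma_k$ and $y_0=-r(x_k)/\gamma_k$. The vector
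\[
h_k(tw)-h_k(0)=y_0+r(x^*)/\gamma_k
\]
has norm in $[1-\beta,1+\beta]$. By \eqref{dist}, its norm also lies in $[t\tau/4,t]$. Thus $1/2\le t\le8/\tau\le1/\beta$, which is the first claim.

The direction $y$ of this vector satisfies $\|y-y_0\|\le2\beta$. Since $\|J_{s,k}\|\le1$, accuracy and Lemma \ref{key} give $\|J_k\|\le2$ and
\[
y_0^TJ_kw\ge y^TJ_{s,k}w-3\beta\ge\delta\tau/4-3\beta=3\beta.
\]
The LM equations yield $\|d_k\|\le2\gamma_k/\lambda$ and
\[
\lambda w^Td_k=\gamma_ky_0^TJ_kw-w^TJ_k^TJ_kd_k\ge3\beta\gamma_k-8\gamma_k/\lambda=2\beta\gamma_k.
\]
Using $z_{k+1}=z_k-d_k$ and $\gamma_k\le2\|z_k\|$, we get
\[
\|z_{k+1}\|^2\le\|z_k\|^2-\frac{4\beta\gamma_k\|z_k\|}\lambda+\frac{4\gamma_k^2}{\lambda^2}
\le\|z_k\|^2-\frac{3\beta\gamma_k\|z_k\|}\lambda.
\]
The second claim follows from $\gamma_k\ge\beta\|z_k\|$.
\end{proof}

\section{Worst-case complexity}\label{sec4}

We can now bound the global complexity of Algorithm \ref{alg}.

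\begin{theorem}\label{main}
For every $\zeta\in(0,1)$ there is $n_1(\zeta)$ such that the following holds for $n\ge n_1$. Suppose that Assumption \ref{ass} holds with $\sqrt\eta\,\ln n\le(1-\zeta)\omega$. For any $x_0$, $G\ge\|A\|$ and $0<\epsilon\le\|r_0\|$, let
\[
K=\Big\lceil\log_2(G\|A^{-1}\|)+\frac6{\beta^3}\ln\frac{2\|r_0\|}{\beta\epsilon}\Big\rceil.
\]
Then the iterates of Algorithm \ref{alg} satisfy
\[
\P\Big(\min_{k\le K}\|r(x_k)\|\le\max\big\{\epsilon,\ \beta^{-1}\min_{x}\|r(x)\|\big\}\Big)\ge1-Ke^{-n}.
\]
Each iteration uses $2qn+1$ evaluations of $r$. The constants $\beta$ and $q$ in \eqref{par} depend only on $\zeta$.
\end{theorem}

\begin{proof}
Take $n_1=\max\{n_0(\zeta,\beta),q\}$. If all iterations before $k$ are accurate, Lemma \ref{scale} gives $\|B_k\|\le1/2$. By Lemma \ref{conc}, iteration $k$ is then accurate with conditional probability at least $1-e^{-n}$. So with probability at least $1-Ke^{-n}$, every iteration with $k<K$ that is performed is accurate.

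Assume this, and suppose that $\gamma_k>\max\{\epsilon,\|r(x^*)\|/\beta\}$ for all $k\le K$. We have $\sigma_{\min}(B_0)=1/(2G\|A^{-1}\|)$. By Lemma \ref{scale}, there are at most $\log_2(G\|A^{-1}\|)$ scaling iterations. Afterwards $B_k$ is fixed, with singular values in $[\tau/4,1/2]$. The first LM iteration starts at $x_0$. If $j$ is the number of LM iterations with $k<K$, Lemma \ref{descent} gives
\[
\gamma_K\le2\|z_K\|\le\frac{2\|r_0\|}\beta e^{-3\beta^3j/16}\le\epsilon,
\]
a contradiction.
\end{proof}

We next give two upper bounds that will be matched in Section \ref{sec5}. For both we assume $A=I$ and $r(x^*)=0$. At a point $x\ne x^*$, write
\[
\rho=\|r(x)\|,\qquad d=\|x^*-x\|\in[\rho/2,\rho],\qquad w=(x^*-x)/d.
\]
If a unit vector $p$ satisfies $p^Tw\ge c>0$, then
\begin{equation}\label{step}
\|x+\tfrac12c\rho p-x^*\|^2\le d^2-c^2\rho d+\tfrac14c^2\rho^2\le(1-c^2/4)d^2.
\end{equation}
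It therefore suffices to find such a direction at each iterate.

\begin{theorem}\label{above}
For every $\zeta\in(0,1)$ there are $\eta_0,C>0$ such that the following holds. Suppose that Assumption \ref{ass} holds with $A=I$ and a known $\eta\le\eta_0$, and that $r$ has a zero. For $0<\epsilon\le\|r_0\|$, a randomized method reaches $\|r(x)\|\le\epsilon$ with probability at least $1-Ke^{-n}$ in $K=\lceil C\ln(2\|r_0\|/\epsilon)\rceil$ iterations. The number of evaluations per iteration is at most
\[
Cn^2\exp\big(Cn\,e^{-(1-\zeta)\omega/\sqrt\eta}\big).
\]
\end{theorem}

\begin{proof}
All constants in this proof depend only on $\zeta$. Put $\delta=\zeta/2$,
\[
s=\max\big\{n^{-1/2},\,e^{-(1-\zeta)\omega/(2\sqrt\eta)}\big\},\qquad R=4s/\delta.
\]
Let $\xi$ be Gaussian with mean zero and covariance $I/n$, and define
\[
g(u)=-\rho^{-2}r(x)^T\big(r(x+\rho u)-r(x)\big),\qquad\bar g(u)=\E g(u+\xi).
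\]
Both functions are $2$-Lipschitz, and $g(0)=0$.

Let $\|u\|\le R$. With probability at least $1-\zeta/16$ we have $\|\xi\|\le4/\sqrt\zeta$. On this event, apply Theorem \ref{rot} to $[x,x^*]$ and the parallel segment of length $\rho s$ starting at $x+\rho(u+\xi)$. Their image chords form an angle of at most
\[
\alpha_\eta\ln(1/s)+O(\sqrt\eta)\le\frac\pi2(1-\zeta)+O(\sqrt\eta).
\]
For small $\eta_0$, the last computation in the proof of Lemma \ref{key} gives
\begin{equation}\label{gain}
\bar g(u+sw)-\bar g(u)\ge\delta s,\qquad\|u\|\le R.
\end{equation}

Consider the regularized model $\Psi(u)=\bar g(u)-\frac\delta{2s}\|u\|^2$. Its global maximizers lie in the ball of radius $R$, on which it is $6$-Lipschitz. Suppose that a point $u$ of this ball satisfies $\Psi(u)\ge\max\Psi-\delta s/4$. By \eqref{gain},
\[
\delta s/4\ge\Psi(u+sw)-\Psi(u)\ge\delta s/2-\delta u^Tw.
\]
Hence $u^Tw\ge s/4$, and \eqref{step} applies with $p=u/\|u\|$ and $c=\delta/16$.

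To find such a point, it is enough to estimate $\bar g$ within $\delta s/16$ on a $\delta s/48$-net of the ball. There is such a net with at most $(1+384/\delta^2)^n$ points. We use the same evaluations for all of them, through the identity
\[
\bar g(u)=\E\big[g(\xi)e^{nu^T\xi-n\|u\|^2/2}\big].
\]
The variable in brackets has second moment
\[
e^{n\|u\|^2}\E\big[g(\xi+2u)^2\big]\le4(1+4R^2)e^{nR^2}.
\]
By Chebyshev's inequality, a mean of $O(s^{-2}e^{nR^2})$ samples has the required accuracy at a given $u$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median of $O(n)$ independent means is accurate on the whole net with probability at least $1-e^{-n}$. Since $s^{-2}\le n$ and $ns^2\le1+ne^{-(1-\zeta)\omega/\sqrt\eta}$, this gives the stated cost. The iteration bound follows from \eqref{step}.
\end{proof}

Theorem \ref{above} counts evaluations only. Its search over the net takes time exponential in $n$.

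\begin{theorem}\label{detup}
Suppose that Assumption \ref{ass} holds with $A=I$ and a known $\eta\le1/32$, and that $r$ has a zero. For $0<\epsilon\le\|r_0\|$, a deterministic method reaches $\|r(x)\|\le\epsilon$ with at most $Cn^2e^{C\eta^2n}\ln(2\|r_0\|/\epsilon)$ evaluations, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Split the coordinates into $b=\min\{n,\lfloor(32\eta)^{-2}\rfloor\}$ blocks of size at most $\lceil n/b\rceil$. Let $\mathcal D$ be a union of $\frac12$-nets of the unit spheres of the blocks, with $|\mathcal D|\le b\,5^{\lceil n/b\rceil}$. Some $p\in\mathcal D$ satisfies $p^Tw\ge\frac78b^{-1/2}$. By \eqref{dist}, every unit vector $p$ satisfies
\[
0\le\|r(x+\rho p)\|^2-(d^2+\rho^2-2d\rho\,p^Tw)\le12\eta\rho^2.
\]
Since $2d\rho\ge\rho^2$, a minimizer of $\|r(x+\rho p)\|$ over $\mathcal D$ has
$p^Tw\ge\frac78b^{-1/2}-12\eta\ge\frac12b^{-1/2}$. By \eqref{step}, $O(b\ln(2\|r_0\|/\epsilon))$ iterations suffice. Finally, $b\le n$ and $\lceil n/b\rceil=O(1+\eta^2n)$.
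\end{proof}

\section{Lower complexity bounds}\label{sec5}

In this section we show that the constant $\omega$ cannot be improved and that randomization is necessary. Let $\mathcal R(n,\eta)$ be the class of $C^\infty$ maps $r:\R^n\to\R^{n+1}$ that satisfy \eqref{dist} with $A=I$, have a zero, and have $r(0)\ne0$. An algorithm starts at $x_0=0$ and may query any points adaptively. Each query returns $r(x)$ and all derivatives of $r$ at $x$.

The hard problems agree with the affine map $x\mapsto(x,1)$ outside a narrow cone. Inside the cone, one direction turns slowly into the last residual.

\begin{lemma}\label{spiral}
Let $0<t_0<t_1\le1/2$ and $\alpha\ln(t_1/t_0)>\pi/2$. For each unit vector $w$ there is a $C^\infty$ map $\Phi_w:\R^n\to\R^{n+1}$ such that $\Phi_w(w)=0$,
\begin{equation}\label{hide}
\Phi_w(x)=(x,1)\quad\text{if}\quad|w^Tx|<t_0\sqrt{1+\|x\|^2},
\end{equation}
and, for all $x\ne x'$,
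\begin{equation}\label{ratio}
1-\alpha^2\Big(\sqrt{s_0^2-1}+\sqrt{t_1}\Big)^2\le\frac{\|\Phi_w(x)-\Phi_w(x')\|^2}{\|x-x'\|^2}\le1+\alpha^2(1+\sqrt{t_1})^2.
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth $\alpha$-Lipschitz function $\Theta$ that equals $0$ on $(-\infty,\ln t_0]$ and $\pi/2$ on $[\ln t_1,\infty)$. Put $t=w^Tx$, $R=\sqrt{1+\|x\|^2}$ and $\theta=\Theta(\ln(|t|/R))$, with $\theta=0$ when $t=0$. Define
\[
\Phi_w(x)=\big(x-tw+t\cos\theta\,w,\ 1-t\sin\theta\big).
\]
This map is smooth and satisfies \eqref{hide}. At $x=w$ we have $\theta=\pi/2$, so $\Phi_w(w)=0$.

Denote the quantities belonging to $x'$ by $t',R',\theta'$. A direct computation gives
\begin{equation}\label{chord}
\|\Phi_w(x)-\Phi_w(x')\|^2=\|x-x'\|^2+4tt'\sin^2\frac{\theta-\theta'}2.
\end{equation}
We may assume $tt'\ne0$ and $\theta\ne\theta'$. Then $|t|<t_1R$ or $|t'|<t_1R'$, so $|tt'|\le t_1RR'$. Since $\sqrt{RR'}\,|\ln(R/R')|\le|R-R'|\le\|x-x'\|$, we get
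\[
\sqrt{|tt'|}\,|\theta-\theta'|\le2\alpha s\sqrt{|tt'|}+\alpha\sqrt{t_1}\,\|x-x'\|,\qquad s=\tfrac12\big|\ln|t/t'|\big|.
\]
If $tt'>0$, then $|t-t'|=2\sqrt{|tt'|}\sinh s$, so $2s\sqrt{|tt'|}\le\|x-x'\|$. If $tt'<0$, then $|t-t'|=2\sqrt{|tt'|}\cosh s$, so \eqref{s0} gives $2s\sqrt{|tt'|}\le\sqrt{s_0^2-1}\,\|x-x'\|$. The last term of \eqref{chord} has the sign of $tt'$ and absolute value at most $|tt'|(\theta-\theta')^2$. This proves \eqref{ratio}.
\end{proof}

\begin{theorem}\label{randlow}
For every $\zeta\in(0,1)$ there is $\eta_0>0$ such that the following holds for all $\eta\le\eta_0$ and all $n\ge2$. Suppose that a randomized algorithm makes at most $N$ queries and, for every $r\in\mathcal R(n,\eta)$, returns $x$ with $\|r(x)\|<\|r(0)\|$ with probability at least $1/2$. Then
\[
N+1\ge\frac14\exp\Big(\frac n2\,e^{-(1+\zeta)\omega/\sqrt\eta}\Big).
\]
\end{theorem}

\begin{proof}
Take
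\[
\alpha=\frac{\sqrt{2\eta}}{s_0(1+\zeta/2)},\qquad t_0=e^{-(1+\zeta)\omega/(2\sqrt\eta)},\qquad t_1=\eta.
\]
As $\eta\to0$, the quantity $\alpha\ln(t_1/t_0)$ tends to $\frac\pi2\cdot\frac{1+\zeta}{1+\zeta/2}>\frac\pi2$. So Lemma \ref{spiral} applies for small $\eta$. The quotient of the two bounds in \eqref{ratio} is
\[
1+\alpha^2s_0^2(1+o(1))=1+\frac{2\eta(1+o(1))}{(1+\zeta/2)^2},
\]
which is at most $(1+\eta)^2$ for small $\eta$. Let $a>0$ be the square root of the lower bound in \eqref{ratio}. Then $r_w=\Phi_w/a$ belongs to $\mathcal R(n,\eta)$ for every $w$.

Fix the random choices of the algorithm and run it on the map $(x,1)/a$. This gives at most $N+1$ points, counting the output. Choose $w$ uniformly on the unit sphere. For every unit vector $u$ and $t\in(0,1)$, we have by \cite[Lemma 2.2]{Ball}
\begin{equation}\label{cap}
\P(|w^Tu|\ge t)\le2e^{-nt^2/2}.
\end{equation}
Except with probability $2(N+1)e^{-nt_0^2/2}$, all these points lie in the open set in \eqref{hide}. In that case the run on $r_w$ is identical, and its output has residual norm at least $1/a=\|r_w(0)\|$. Averaging over the random choices gives $2(N+1)e^{-nt_0^2/2}\ge1/2$.
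\end{proof}

\begin{corollary}\label{sharp}
Fix $a>\omega$ and let $\eta=a^2/\ln^2n$. The least number of queries with which a randomized algorithm achieves $\|r(x)\|\le\|r(0)\|/2$ with probability at least $1/2$ on every $r\in\mathcal R(n,\eta)$ is
\[
\exp\big(n^{1-\omega/a+o(1)}\big),\qquad n\to\infty.
\]
This holds whether or not the queries return derivatives.
\end{corollary}

\begin{proof}
We have $ne^{-(1\pm\zeta)\omega/\sqrt\eta}=n^{1-(1\pm\zeta)\omega/a}$. Apply Theorems \ref{above} and \ref{randlow} with $\zeta$ arbitrarily small.
\end{proof}

Deterministic methods fail at a much smaller distortion.

\begin{theorem}\label{detlow}
Let $\eta\in(0,1]$ and $n\ge2$. Suppose that a deterministic algorithm makes at most $N$ queries and, for every $r\in\mathcal R(n,\eta)$, returns $x$ with $\|r(x)\|<\|r(0)\|$. Then $N+2\ge e^{\eta^2n/1600}$.
\end{theorem}

\begin{proof}
Put $\mu=\eta/20$ and $a=(1-2\mu)^3$. Run the algorithm on $(x,1)/a$, and let $X$ consist of its queries, its output and the origin. Suppose that $N+2<e^{\eta^2n/1600}$. Then $|X|^2e^{-n\mu^2/2}<1$. By \eqref{cap}, some unit vector $w$ satisfies $|w^T(p-p')|\le\mu\|p-p'\|$ for all $p,p'\in X$. With $P=I-ww^T$, this implies
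\[
|w^T(p-p')|\le2\mu\|Pp-Pp'\|.
\]
Take $\Phi_w$ from Lemma \ref{spiral} with $\alpha=\mu$, $t_1=1/2$ and sufficiently small $t_0$. Extend the function $Pp\mapsto w^Tp$ to $w^\perp$ with Lipschitz constant $2\mu$, mollify it, and subtract a constant. We obtain a smooth $2\mu$-Lipschitz function $\chi$ with $\chi(0)=0$ and $|\chi(Pp)-w^Tp|<t_0$ for all $p\in X$. Define
\[
\Sigma_-(x)=x-\chi(Px)w,\qquad\Sigma_+(y,y_{n+1})=(y+\chi(Py)w,\,y_{n+1}),
\]
and let $r=a^{-1}\,\Sigma_+\circ\Phi_w\circ\Sigma_-$.

Each of the three maps multiplies distances by factors in $[1-2\mu,1+2\mu]$. Since $((1+2\mu)/(1-2\mu))^3\le e^{0.61\eta}\le1+\eta$, the map $r$ satisfies \eqref{dist} with $A=I$. Also $r(w)=0$. Near each point of $X$ we have $|w^T\Sigma_-(x)|<t_0$, so \eqref{hide} gives $r(x)=(x,1)/a$ there. Thus $r\in\mathcal R(n,\eta)$, the algorithm has the same run on $r$, and its output has residual norm at least $1/a=\|r(0)\|$. This is a contradiction.
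\end{proof}

\begin{remark}\label{rem}
For the maps in both lower bounds, $f(x)=(1+\|x\|^2)/(2a^2)$ near the origin. The origin is therefore a nondegenerate spurious local minimizer, and an LM method with exact Jacobians does not leave it. Such maps exist for every $\eta>0$. In the range of Theorem \ref{main}, Algorithm \ref{alg} leaves this point with high probability and approaches the global solution at a linear rate.
\end{remark}

\end{document}
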